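\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\range}[1]{\llbracket #1 \rrbracket}
\newcommand{\Leak}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}

\begin{document}
\title{Non-stochastic Information Leakage in\\ Guessing with a Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the non-stochastic leakage from private data $X$ to released data $Y$ when an adversary must always find an attribute of $X$ within $k$ guesses. Ding and Farokhi computed the worst-case leakage for one guess and for unlimited guesses. We extend their formula to every budget $k\geq2$. If $X$ consists of unrelated records with at most $q$ values each, the leakage is determined, to within $\log q$ bits, by zero-error codes of list size $k-1$. The error depends on neither $k$ nor the number of records, and the factor $q$ behind it is optimal. For an unlimited budget, the bounds meet and give the Ding--Farokhi formula. For identical records, the leakage rate is therefore the zero-error list capacity. In particular, a second guess raises the rate from the maximin information to the Shannon capacity of the confusability graph. We also prove an asymptotically exact formula for two guesses, a single-letter formula for growing budgets, and an extension to finite-state dynamical systems whose error is logarithmic in the time horizon.
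\end{abstract}

\section{Introduction}

A curator who releases sanitized data rarely knows which attribute of the data will be attacked. Operational measures of leakage therefore take the worst case over all attributes~\cite{issa}. The curator may also lack a trustworthy probability distribution. In that case the data can be modeled by uncertain variables~\cite{nair}, which record only the values that are possible.

Ding and Farokhi~\cite{ding} combined these two ideas. They measured the leakage of an attribute by the reduction in the number of candidates that a brute-force adversary has to test. Their main result \cite[Proposition~4]{ding} is that the worst attribute leaks
\begin{equation}\label{eq:DF}
\Leak_\star(X\to Y)=\log\Big(|\range{X}|-\min_{y\in\range{Y}}|\range{X|y}|+1\Big),
\end{equation}
where $\range{X}$ is the range of $X$ and $\range{X|y}$ is its range given $Y=y$. They also showed that, among attributes that can always be found with one guess, the worst leakage is the maximin information $I_\star(X;Y)$ \cite[Proposition~6]{ding}.

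These two answers are usually far apart. For $n$ identical records, \eqref{eq:DF} is within a constant of $\log|\range{X}|$ as soon as the release can exclude a single value of a record. The maximin information is zero whenever the conditional ranges are linked by overlaps. Neither describes a system that locks after a few failed attempts, or an adversary with finite computing power. This motivates computing the leakage for every number of guesses.

In the stochastic setting, a fixed number of extra guesses does not change maximal leakage~\cite{issa}. Other treatments of repeated guessing appear in~\cite{kurri1,kurri2}, and~\cite{liu} studies the leakage of zero-error source codes. All of these rely on probabilities. The closest work to ours is combinatorial. Ahlswede, Cai and Zhang~\cite{acz} asked how many colors a hypergraph can carry if each edge sees at most $k$ of them, and studied hypergraphs formed by the subsets of a set. The related upper chromatic number has two elementary bounds, and the lower one is exact when all edges share a vertex~\cite{bujtas}. In our language, these bounds place the leakage between the logarithmic sizes of codes with list sizes $k-1$ and $k$. The two sizes can differ exponentially in $n$. We show that, for unrelated records, the smaller one is correct up to a constant factor. A similar reduction by one appears for complete graphs in the anti-Ramsey theorem of Erd\H{o}s, Simonovits and S\'os~\cite{ess}.

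\textbf{Contributions}: Let $\Leak_k(X\to Y)$ be the worst leakage among attributes that can always be found within $k$ guesses.

1) For any number of unrelated records with at most $q$ values each, and any $k\geq2$, we determine $\Leak_k$ to within $\log q$ bits and construct an attribute that achieves this accuracy (Theorem~\ref{thm:main}). The theorem contains~\eqref{eq:DF} as the case of large $k$. Its constant is optimal for $k=2$.

2) For identical records and fixed $k\geq2$, the leakage rate is the zero-error capacity with list size $k-1$. For $k=2$, the error vanishes exponentially in $n$ unless confusability is transitive (Theorem~\ref{thm:two}). For budgets that grow with $n$, the rate has a single-letter formula (Theorem~\ref{thm:growing}).

3) We extend the characterization to the dynamical model proposed for future work in~\cite{ding}, with finitely many states (Theorem~\ref{thm:dyn}). Over $n$ steps the error is $O(\log n)$, and this order cannot be reduced.

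\textbf{Organization}: Section~\ref{sec:uv} reviews uncertain variables and list codes. Section~\ref{sec:main} defines the leakage and states the main theorem. Section~\ref{sec:rates} treats identical records, Section~\ref{sec:dyn} treats dynamical systems, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Uncertain Variables}\label{sec:uv}

We use the framework of~\cite{nair}. All ranges are finite and logarithms are in base~$2$. An uncertain variable (uv) $X$ is a function on a set $\Omega$, and its range is $\range{X}:=X(\Omega)$. Given another uv $Y$ and $y\in\range{Y}$, the conditional range is
\[
\E_y=\range{X|y}:=\{X(\omega):Y(\omega)=y\}.
\]
Uvs are \emph{unrelated} if their joint range is the product of their ranges, and \emph{related} otherwise. They form a Markov chain $X-Y-Z$ if $\range{X|y,z}=\range{X|y}$ for all $(y,z)\in\range{Y,Z}$.

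A subset of $\range{X}$ is \emph{confusable} if it lies in some $\E_y$. The \emph{confusability graph} joins two distinct values if they form a confusable pair. The maximin information $I_\star(X;Y)$ is the logarithm of its number of connected components.

A set $\mathcal{C}\subseteq\range{X}$ is a \emph{list-$\ell$ code} if $|\mathcal{C}\cap\E_y|\leq\ell$ for all $y$~\cite{elias}. Let $M_\ell$ be the largest size of such a code. Let $A_\ell$ be the largest size of such a code that is disjoint from at least one $\E_y$. Deleting the codewords in one conditional range shows that
\begin{equation}\label{eq:AM}
M_\ell-\ell\leq A_\ell\leq M_\ell .
\end{equation}

We say that $(X,Y)$ \emph{consists of $n$ records} if $X=(X_1,\dots,X_n)$, $Y=(Y_1,\dots,Y_n)$, and the pairs $(X_i,Y_i)$ are unrelated. Then $\E_y=\prod_i\range{X_i|y_i}$. Hence a set of words is confusable if and only if its projection on each position is confusable. We write $q:=\max_i|\range{X_i}|$. Every pair $(X,Y)$ can be viewed as a single record. The records are \emph{identical} if they all have the same joint range.

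\section{Information Leakage in Guessing with a Budget}\label{sec:main}

An attribute of $X$ is a uv $U=g\circ X$. Following~\cite{ding}, its leakage is
\[
\Leak(U\to Y):=\log\frac{|\range{U}|}{\min_{y\in\range{Y}}|\range{U|y}|},
\]
and $\Leak_\star(X\to Y)$ is the maximum over all attributes. After seeing $y$, an adversary is certain to find $U$ within $k$ trials exactly when $|\range{U|y}|\leq k$. We call $U$ \emph{$k$-guessable} if this holds for every $y$. Equivalently, $g$ takes at most $k$ values on every confusable set.

\begin{definition}[Maximal Leakage with $k$ Guesses]
For an integer $k\geq1$,
\[
\Leak_k(X\to Y):=\max_{U\ k\text{-guessable}}\Leak(U\to Y).
\]
\end{definition}

We abbreviate this to $\Leak_k$ when the uvs are clear.

\begin{proposition}[Basic Properties]
The following statements hold.
\begin{itemize}
\item[a)] $I_\star(X;Y)=\Leak_1\leq\Leak_2\leq\cdots$, and $\Leak_k=\Leak_\star$ for $k\geq\max_y|\E_y|$.
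\item[b)] For $k\geq2$, $\Leak_k=0$ if and only if $X$ and $Y$ are unrelated.
\item[c)] If $X-Y-Z$, then $\Leak_k(X\to Z)\leq\Leak_k(X\to Y)$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
The first equality in a) is \cite[Proposition~6]{ding}: the $1$-guessable attributes are those that are constant on components. The rest of a) is immediate.

For b), unrelated uvs satisfy $\range{U|y}=\range{U}$ for all $U$ and $y$. For related uvs there are $x,y$ with $x\notin\E_y$, and the indicator of $x$ is $2$-guessable and leaks one bit.

For c), $\range{U|z}$ is the union of the sets $\range{U|y}$ over $y\in\range{Y|z}$. So an attribute that is $k$-guessable from $Z$ is $k$-guessable from $Y$, and $\min_y|\range{U|y}|\leq\min_z|\range{U|z}|$.
\end{IEEEproof}

The next theorem is the main result.

\begin{theorem}[Computing Maximal Leakage with $k$ Guesses]\label{thm:main}
Let $(X,Y)$ consist of $n$ records with $|\range{X_i}|\leq q$. For every $k\geq2$,
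\begin{equation}\label{eq:main}
\log(1+A_{k-1})\leq\Leak_k\leq\log\big(1+\min\{A_k,\,qA_{k-1}\}\big).
\end{equation}
In particular, $\Leak_k$ exceeds $\log(1+A_{k-1})$ by at most $\log q$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The new inequality is the one containing $qA_{k-1}$. The other two adapt the elementary bounds mentioned in the introduction.

If $k>\max_y|\E_y|$, every set is a list-$(k-1)$ code, so $A_{k-1}=A_k=|\range{X}|-\min_y|\E_y|$. Both sides of~\eqref{eq:main} then equal~\eqref{eq:DF}. For general $k$, the lower bound is attained by
\begin{equation}\label{eq:attr}
g(x)=\begin{cases}x,&x\in\mathcal{C},\\ u^*,&x\notin\mathcal{C},\end{cases}
\end{equation}
where $\mathcal{C}$ is a code attaining $A_{k-1}$ and $u^*$ is a new symbol. For large $k$, this is the worst-case attribute of~\cite{ding}. The adversary spends one guess on $u^*$ and the others on the list of compatible codewords. Theorem~\ref{thm:main} says that no attribute is better by more than $\log q$ bits.

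\begin{corollary}\label{cor:M}
In Theorem~\ref{thm:main}, if $X$ and $Y$ are related, then $|\Leak_k-\log M_{k-1}|\leq\log q$.
\end{corollary}

\begin{IEEEproof}
The bound $2^{\Leak_k}\leq qM_{k-1}$ is proved in Appendix~\ref{app:main}. It remains to show that $A_\ell\geq M_\ell/q$ for $\ell\geq1$. Note that $q\geq2$. If $M_\ell\geq2\ell$, use~\eqref{eq:AM}. Otherwise, choose $i$, $y_i$ and $a\in\range{X_i}\setminus\range{X_i|y_i}$. At least $|\range{X}|/q$ words have $x_i=a$, and all of them avoid one conditional range. Any set of at most $\ell$ of them is a list-$\ell$ code. Thus $A_\ell\geq\min\{\ell,|\range{X}|/q\}\geq M_\ell/q$.
\end{IEEEproof}

\begin{example}[Optimality of the Factor $q$]\label{ex:pair}
Let $X_1$ take $q\geq2$ values, and let $Y_1$ be an arbitrary two-element set of values containing $X_1$. Let $X_2,\dots,X_n$ be bits that are released unchanged. Every conditional range has two elements, so~\eqref{eq:DF} gives $2^{\Leak_2}-1=q2^{n-1}-2$. A list-$1$ code has at most one word for each value of $(X_2,\dots,X_n)$, so $A_1\leq2^{n-1}$. Letting $n\to\infty$ shows that the factor $q$ in~\eqref{eq:main} cannot be replaced by any smaller number.

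For $n=1$, we have $\Leak_2=\log(q-1)$ and $A_1\leq1$. So, without structure on $(X,Y)$, the gap can be almost as large as $\log|\range{X}|$.
\end{example}

\section{Two Guesses to Brute Force}\label{sec:rates}

In this section the records are identical and $X_1$ is related to $Y_1$. The zero-error capacity with list size $\ell$ is $C_{0,\ell}:=\limsup_n\frac1n\log M_\ell$~\cite{elias}. For $\ell=1$, it is the logarithmic Shannon capacity of the confusability graph $G$ of one record~\cite{shannon}. Corollary~\ref{cor:M} gives, for every fixed $k\geq2$,
\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\frac1n\Leak_k=C_{0,k-1}.
\end{equation}
It was observed in \cite[Remark~2]{ding} that brute-force leakage is an upper bound on zero-error capacity. By~\eqref{eq:rate}, the two-guess leakage rate equals that capacity.

We do not obtain a single-letter formula for fixed $k\geq2$. Since every graph is a confusability graph, such a formula for $k=2$ would also be one for the Shannon capacity.

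\subsection{Two Guesses}

For two guesses, the error in Corollary~\ref{cor:M} vanishes under a mild condition.

\begin{theorem}[Asymptotically Exact Two-Guess Leakage]\label{thm:two}
Suppose that some component of $G$ is not a complete graph. Let $\alpha$ be the independence number of $G$, and let $\beta:=\alpha-2/(q+1)$. Then, for every $n$,
\[
0\leq\Leak_2-\log M_1\leq\log\big(1+4nq(\beta/\alpha)^n\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:two}. The condition on $G$ cannot be dropped. If every record is released like $X_1$ in Example~\ref{ex:pair}, then $M_1=1$, while attributes of the first record give $\Leak_2\geq\log(q-1)$ for all $n$.

\subsection{Growing Budgets}

For a probability mass function (pmf) $P$ on $\range{X_1}$, let $H(P)$ be its Shannon entropy, and define
\begin{align*}
J(P)&:=\min_Q\sum_aP(a)\log\frac{1}{Q(\range{Y_1|a})},\\
E(\rho)&:=\sup_P\min\{H(P),\,\rho+J(P)\},
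\end{align*}
where $Q$ runs over pmfs on $\range{Y_1}$. The quantity $J$ is a hypergraph form of K\"orner's graph entropy; see~\cite{cklms}. These pmfs are optimization variables, and the data remain non-stochastic.

\begin{theorem}[Single-Letter Leakage]\label{thm:growing}
Let $n,k\geq2$, $\rho:=\frac1n\log k$ and $b:=|\range{Y_1}|$. Then
\[
-\frac nk\log b-O(q\log n)\leq\Leak_k-nE(\rho)\leq q\log(n+1),
\]
where the implied constant is absolute.
\end{theorem}

The proof, in Appendix~\ref{app:growing}, combines Corollary~\ref{cor:M} with the method of types~\cite{ck} and random list codes as in~\cite{elias}. Since $E$ is $1$-Lipschitz, any budgets $k_n\to\infty$ with $\frac1n\log k_n\to\rho$ give the leakage rate $E(\rho)$. For $k\geq n$, the error is $O(\log n)$.

\begin{example}[Pentagon]
Let $X_i\in\mathbb{Z}_5$, and let $Y_i$ be either $X_i$ or $X_i+1$. The two previously known values are
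\[
\Leak_1=0,\qquad\Leak_\star=\log(5^n-2^n+1).
\]
For even $n$, $M_1=5^{n/2}$~\cite{shannon,lovasz}, so Theorem~\ref{thm:two} gives $\Leak_2=\frac n2\log5+o(1)$. The uniform $Q$ shows that $J(P)\leq\log\frac52$, and Jensen's inequality gives equality for the uniform $P$. Hence $E(\rho)=\min\{\log5,\rho+\log\frac52\}$.

The leakage per record is thus $0$ bits with one guess, about $1.16$ bits with two guesses, about $1.32$ bits with an unbounded subexponential budget, and about $2.32$ bits under brute force.
\end{example}

\begin{remark}
In this example, $\Leak_\star=\log4$ for $n=1$ and $\Leak_\star=\log22$ for $n=2$. The additivity stated in \cite[Proposition~3(e)]{ding} therefore fails in general. It is not used in this paper.
\end{remark}

\section{Continual Observations}\label{sec:dyn}

Now let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ be the state and output trajectories of
\begin{equation}\label{eq:dyn}
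X_{t+1}=f_t(X_t,W_t),\qquad Y_t=h_t(X_t,V_t),
\end{equation}
where $X_1$ and all the $W_t$ and $V_t$ are mutually unrelated. Changing one symbol of a trajectory need not give another trajectory, so Theorem~\ref{thm:main} needs a different argument.

\begin{theorem}[Leakage of a Dynamical System]\label{thm:dyn}
Suppose that~\eqref{eq:dyn} has at most $q\geq2$ states at each time. For every $k\geq2$,
\[
\log(1+A_{k-1})\leq\Leak_k\leq\log\big(1+q\,n^{1+\log q}A_{k-1}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:dyn}. Together with~\eqref{eq:AM}, the theorem shows that, for fixed $k$, the leakage rate is again the largest rate of a list-$(k-1)$ code, now formed from trajectories. An error of order $\log n$ is unavoidable.

\begin{example}[Change Point]
Let the states be $0,1,2$, with transitions $0\to0$, $0\to1$, $1\to2$ and $2\to2$, and an arbitrary initial state. Let $Y_t$ be any state other than $X_t$. There is one trajectory for each $j\in\{0,\dots,n+1\}$: it equals $0$ before time $j$, $1$ at time $j$, and $2$ afterwards.

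Any two trajectories are confusable, so $A_1\leq1$. Three trajectories $j<j'<j''$ occupy all three states at time $j'$, so they are not confusable. Every attribute is therefore $2$-guessable, and~\eqref{eq:DF} gives $\Leak_2\geq\log(n+1)$.
\end{example}

\section{Conclusions and Future Work}\label{sec:conc}

We extended the formula for maximal non-stochastic brute-force leakage to every guessing budget. For unrelated records, the attribute~\eqref{eq:attr} built from a zero-error list code is the most vulnerable one up to $\log q$ bits. Thus a curator who allows $k$ attempts controls the leakage, up to this constant, by limiting the size of the list-$(k-1)$ codes that the release admits.

Two questions remain open here. The factor $q$ in Theorem~\ref{thm:main} is optimal for $k=2$, but a smaller factor may suffice for each $k\geq3$. For dynamical systems, the best exponent of $n$ in Theorem~\ref{thm:dyn} lies between $1$ and $1+\log q$ when $q\geq3$, and we have not determined it.

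\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1: Bounds for arbitrary $(X,Y)$.} Let $\mathcal{C}$ attain $A_{k-1}$. The attribute~\eqref{eq:attr} has $1+A_{k-1}$ values. It takes at most $k$ values on each conditional range, and exactly one value on a range that avoids $\mathcal{C}$. This proves the lower bound.

Next, let $U=g\circ X$ attain $\Leak_k$. Put $N:=|\range{U}|$, and let $y^*$ attain $m:=\min_y|\range{U|y}|$. Merge the $m$ values in $\range{U|y^*}$ into a single value $u^*$. The new attribute is still $k$-guessable. Its leakage is $\log(N-m+1)$, which is at least $\log(N/m)$ because $(m-1)(N-m)\geq0$. We may therefore assume that
\begin{equation}\label{eq:norm}
g(\E_{y^*})=\{u^*\},\qquad 2^{\Leak_k}=|\range{U}|.
\end{equation}

Choose one \emph{representative} from each set $g^{-1}(u)$, and let $\R$ be the set of representatives. Then $|\R|=2^{\Leak_k}$, and $\R$ is a list-$k$ code. All its members, except possibly the representative of $u^*$, lie outside $\E_{y^*}$. Hence $|\R|\leq1+A_k$. For the same reason, if $\R$ is a union of $s$ list-$(k-1)$ codes, then
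\begin{equation}\label{eq:split}
2^{\Leak_k}\leq1+sA_{k-1}\quad\text{and}\quad2^{\Leak_k}\leq sM_{k-1}.
\end{equation}
It remains to choose the representatives so that $s=q$ is possible.

\emph{Step 2: Lexicographic representatives.} Order each alphabet $\range{X_i}$ arbitrarily, and order words lexicographically. Let the representative of $u$ be the first word of $g^{-1}(u)$.

Call a symbol \emph{minimal} if no smaller symbol of its alphabet is confusable with it. The \emph{pivot} of a word is the first position that holds a non-minimal symbol, if there is one. Write $x^{i\to a}$ for the word obtained from $x$ by putting $a$ in position $i$.

\begin{lemma}\label{lem:pivot}
Let $\Sc\subseteq\R$ be confusable with $|\Sc|=k$, and let $x$ be its last word. Then $x$ has a pivot $i$, and there is a symbol $a<x_i$ such that $\Sc\cup\{x^{i\to a}\}$ is confusable and
\[
g(x^{i\to a})\in g(\Sc\setminus\{x\}).
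\]
\end{lemma}

\begin{IEEEproof}
For $z\in\Sc$, the symbols $z_j$ and $x_j$ are confusable. So $z_j\geq x_j$ whenever $x_j$ is minimal. Since $k\geq2$, some word of $\Sc$ precedes $x$. Hence not all symbols of $x$ are minimal, and $x$ has a pivot $i$.

Every $z\in\Sc$ satisfies $z_j\geq x_j$ for $j<i$ and does not come after $x$. Therefore $z_j=x_j$ for $j<i$, and $z_i\leq x_i$.

If $z_i<x_i$ for some $z\in\Sc$, take $a:=z_i$. Adding $x^{i\to a}$ to $\Sc$ then changes no projection. Otherwise, all words of $\Sc$ have $x_i$ in position $i$. As $x_i$ is not minimal, we can take $a<x_i$ confusable with $x_i$. Adding $x^{i\to a}$ changes only the $i$th projection, which becomes $\{a,x_i\}$. In both cases, $\Sc\cup\{x^{i\to a}\}$ is confusable.

The function $g$ takes at most $k$ values on this set, and it already takes $k$ values on $\Sc$. Thus $g(x^{i\to a})\in g(\Sc)$. Finally, $g(x^{i\to a})\neq g(x)$, because $x^{i\to a}$ precedes the representative $x$.
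\end{IEEEproof}

\emph{Step 3: Splitting $\R$ into $q$ codes.} If $x\in\R$ has pivot $i$, define its \emph{parents} to be the representatives of the values $g(x^{i\to a})$ with $a<x_i$. A word without a pivot has no parents. Each word has at most $q-1$ parents, and they all precede it.

Go through $\R$ in order, and put each word in one of $q$ classes that contains none of its parents. By Lemma~\ref{lem:pivot}, every confusable $k$-element subset of $\R$ contains a parent of its last word. No class contains such a subset, so each class is a list-$(k-1)$ code. Now apply~\eqref{eq:split} with $s=q$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

The lower bound follows from~\eqref{eq:AM} and~\eqref{eq:main}. For the upper bound, let $N[c]$ be the set consisting of a symbol $c$ and its neighbors in $G$.

\begin{lemma}\label{lem:cover}
There is a random confusable set $S\subseteq\range{X_1}$ that meets each $N[c]$ with probability at least $1/\beta$.
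\end{lemma}

\begin{IEEEproof}
It suffices to give confusable sets nonnegative weights, of total at most $\beta$, so that the sets meeting any $N[c]$ have weight at least $1$. We treat each component $K$ of $G$ separately, and write $\alpha_K$ for its independence number. If $K$ is complete, give weight $1=\alpha_K$ to one singleton in $K$.

Suppose that $K$ is not complete, so $\alpha_K\geq2$. For each $c\in K$, we construct a family of at most $\alpha_K$ confusable sets. Every $N[c']$ with $c'\in K$ will meet at least one member, and $N[c]$ will meet at least two.

If $N[c]=K$, take the singletons of a maximum independent set of $K$. Otherwise, there is a path $c,d,d'$ with $d'\notin N[c]$. Take the singletons of a maximal independent set of $K$ containing $c$ and $d'$, and enlarge $\{d'\}$ to $\{d,d'\}$. Both choices work, since a maximal independent set of $K$ meets every $N[c']$ with $c'\in K$.

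Give weight $1/(|K|+1)$ to each member of each of these $|K|$ families, adding weights when a set is repeated. Each $N[c]$ receives weight at least $1$. The total weight is at most
\[
\frac{\alpha_K|K|}{|K|+1}\leq\alpha_K-\frac{2}{q+1}.
\]
Summing over components proves the lemma, since at least one component is not complete.
\end{IEEEproof}

Take $g$ and $\R$ from Appendix~\ref{app:main} with $k=2$. Let $\mathcal{F}$ be a maximal family of disjoint confusable pairs in $\R$. The words outside these pairs form a list-$1$ code, so
\begin{equation}\label{eq:match}
2^{\Leak_2}=|\R|\leq M_1+2|\mathcal{F}|.
\end{equation}

Consider $\{z,x\}\in\mathcal{F}$, where $x$ is the later word. Lemma~\ref{lem:pivot} gives the pivot $i$ of $x$ and a symbol $a$, confusable with $x_i$, such that $g(x^{i\to a})=g(z)$. Define
\[
\mathcal{B}_x:=\{v: v_i=x_i,\ v_j\in N[x_j]\text{ for all }j\neq i\}.
\]
For $v\in\mathcal{B}_x$, the set $\{x,x^{i\to a},v\}$ has projections $\{x_i,a\}$ and $\{x_j,v_j\}$, $j\neq i$. It is therefore confusable, which forces $g(v)\in\{g(x),g(z)\}$. Consequently, the sets $g(\mathcal{B}_x)$ belonging to different pairs of $\mathcal{F}$ are disjoint.

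Divide $\mathcal{F}$ into at most $nq$ groups according to $(i,x_i)$, and fix one group. Form a random product set with factor $\{x_i\}$ in position $i$ and independent copies of $S$ in the other positions. This set is confusable, so it meets at most two of the sets $\mathcal{B}_x$. By Lemma~\ref{lem:cover}, it meets each $\mathcal{B}_x$ of the group with probability at least $\beta^{-(n-1)}$. Taking expectations shows that the group has at most $2\beta^{n-1}$ pairs.

Since $\beta\geq1$, \eqref{eq:match} gives $2^{\Leak_2}\leq M_1+4nq\beta^n$. The theorem follows because $M_1\geq\alpha^n$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:growing}}\label{app:growing}

\emph{Upper bound.} By Step~1 of Appendix~\ref{app:main}, there is a list-$k$ code $\R$ of size $2^{\Leak_k}$. Fix an empirical distribution (type) $P$, let $Q$ attain $J(P)$, and draw $y$ from $Q^n$. Each word of type $P$ lies in $\E_y$ with probability $2^{-nJ(P)}$. As $|\R\cap\E_y|\leq k$, at most $k2^{nJ(P)}$ codewords have type $P$. There are also at most $2^{nH(P)}$ words of type $P$, and at most $(n+1)^q$ types~\cite{ck}. Hence $|\R|\leq(n+1)^q2^{nE(\rho)}$.

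\emph{Lower bound.} Fix any pmf $P$, and let $Q$ attain $J(P)$. Put $w(a):=P(a)/Q(\range{Y_1|a})$ on the support of $P$, and $w(a):=0$ elsewhere. The derivative of the objective defining $J(P)$, taken from $Q$ toward the point mass at any $y_1$, is nonnegative. This says that
\begin{equation}\label{eq:kkt}
\sum_{a\in\range{X_1|y_1}}w(a)\leq1\qquad\text{for all }y_1 .
\end{equation}
In particular, $w\leq1$.

Let $n_a:=\lfloor nP(a)\rfloor$ and $n':=\sum_an_a>n-q$. Let $\mathcal{T}$ be the set of words that contain each symbol $a$ exactly $n_a$ times in the first $n'$ positions and agree with one fixed word in the remaining positions. Stirling's formula gives, uniformly in $P$,
\[
\log|\mathcal{T}|=\log\frac{n'!}{\prod_an_a!}\geq nH(P)-O(q\log n).
\]
Put $D:=2^{n(H(P)-J(P))}$. Each $x\in\mathcal{T}$ satisfies
\[
\prod_{i\leq n'}w(x_i)\geq\prod_{a:P(a)>0}w(a)^{nP(a)}=\frac1D .
\]
By~\eqref{eq:kkt}, these products sum to at most $1$ over $\mathcal{T}\cap\E_y$. Thus $|\mathcal{T}\cap\E_y|\leq D$ for every $y$.

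Now set
\[
\tau:=|\mathcal{T}|\min\Big\{1,\frac{k}{eD\,b^{n/k}}\Big\},
\]
and choose a uniformly random subset of $\mathcal{T}$ with $\lfloor\tau\rfloor$ elements. Its expected number of confusable $k$-element subsets is at most
\[
b^n\frac{D^k}{k!}\Big(\frac{\tau}{|\mathcal{T}|}\Big)^k
<b^n\Big(\frac{eD\tau}{k|\mathcal{T}|}\Big)^k\leq1 .
\]
Some choice is therefore a list-$(k-1)$ code, and $M_{k-1}\geq\max\{1,\lfloor\tau\rfloor\}\geq\tau/2$. It follows that
\begin{align*}
\log M_{k-1}\geq{}&n\min\{H(P),\rho+J(P)\}\\
&-\frac nk\log b-O(q\log n).
\end{align*}
Take the supremum over $P$ and apply Corollary~\ref{cor:M}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:dyn}}\label{app:dyn}

Step~1 of Appendix~\ref{app:main} gives the lower bound and reduces the upper bound to~\eqref{eq:split}. We choose the representatives by a weight that has a unique minimizer on every conditional range. Weights that grow geometrically along a balanced decomposition are used to isolate paths in graphs of bounded treewidth in~\cite{datta}. The following is a self-contained version of that idea for trajectories.

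Label the states at each time by integers in $\{0,\dots,q-1\}$. Let $\nu(t)$ be the exponent of the largest power of $2$ dividing $t$, and put
\[
w(x):=\sum_{t=1}^n(2q)^{\nu(t)}x_t .
\]
With $L:=\lfloor\log n\rfloor$, at most $2^j$ times $t\leq n$ have $\nu(t)=L-j$. Hence
\[
0\leq w(x)\leq(q-1)\sum_{j=0}^L2^j(2q)^{L-j}=2^L(q^{L+1}-1).
\]
So $w$ takes at most $q(2q)^L\leq q\,n^{1+\log q}$ values.

\emph{The minimizer is unique.} Suppose that $x\neq x'$ both minimize $w$ on $\E_y$. Let $I$ be a maximal interval of times at each of which they differ. Membership in $\E_y$ is decided by conditions on single states and on pairs of consecutive states. The two trajectories agree at the times adjacent to $I$, so exchanging their segments on $I$ produces two members of $\E_y$. Neither has weight below the minimum. Therefore
\begin{equation}\label{eq:circ}
\sum_{t\in I}(2q)^{\nu(t)}(x_t-x'_t)=0.
\end{equation}

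Let $t_0$ maximize $\nu$ on $I$, and put $r:=\nu(t_0)$. The integers $t_0\pm2^r$ are multiples of $2^{r+1}$, so $I$ lies strictly between them. Strictly between them, exactly $2^j$ integers have $\nu(t)=r-j$, for $j=0,\dots,r$. The term of~\eqref{eq:circ} at $t_0$ has absolute value at least $(2q)^r$. The absolute values of the other terms sum to at most
\[
(q-1)\sum_{j=1}^r2^j(2q)^{r-j}=(2q)^r(1-q^{-r})<(2q)^r .
\]
This contradicts~\eqref{eq:circ}.

\emph{Splitting the representatives.} Take $g$ satisfying~\eqref{eq:norm}, and represent each value $u$ by a trajectory of least weight in $g^{-1}(u)$. Suppose that $k$ representatives of the same weight $\lambda$ lie in some $\E_y$. Since $k\geq2$, the unique minimizer $x^*$ of $w$ on $\E_y$ has weight less than $\lambda$. By the choice of representatives, $g(x^*)$ differs from all their $k$ values. Then $g$ takes $k+1$ values on $\E_y$, which is impossible.

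The representatives of each weight thus form a list-$(k-1)$ code. Applying~\eqref{eq:split} with $s\leq q\,n^{1+\log q}$ completes the proof. \hfill\IEEEQED

\end{document}
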